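# SHARP APPROXIMATION RATIOS FOR VERTEX COVER IN ADAPTIVE STOCHASTIC NEURAL COMPUTATION

Claude

*Autonomous unpublished manuscript*

Grossi's adaptive stochastic neural model (ASNM) is a Hopfield network with fixed gain β that raises the weight of every violated constraint until its state is feasible. Its parameter α acts as an inverse learning rate. We ask whether slower learning is always better, and answer by determining the worst-case expected approximation ratio for minimum vertex cover on graphs with at most n vertices.

Suppose that the network starts from a uniformly random state, updates its neurons in random order, and makes a fixed number r ≥ 2 of sweeps between weight changes. If α → ∞ and αβ/ln n → ∞, the ratio is (1+o(1)) ln min{α, n}. At gain 1 the best choice of α gives (1+o(1)) ln ln n, exponentially less than the ratio of the greedy algorithm or of a very slowly learning network. With a fixed worst-case update order, the best choice of parameters gives (1+o(1)) ln n.

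These guarantees do not extend to monotone constraints of unbounded degree. There are hitting set instances, with repeated constraints and optimum at most 4, on which the network, for α a suitable polynomial in n, selects about half of the n variables with high probability.

*Keywords*: Hopfield neural networks; adaptive penalties; monotone pseudo-Boolean optimization; vertex cover; approximation ratio.

## 1. Introduction

A Hopfield network handles a constrained problem by adding penalty terms to its energy. In the ASNM of Grossi [6] the penalties are learned. Each constraint has its own weight, which grows by one whenever the constraint is found violated, and the computation ends when all constraints hold.

For vertex cover, a neuron tends to join the cover when the edges that depend on it weigh more than a threshold α. The larger α is, the more slowly the penalties take effect. On random graphs Grossi observed that the solutions improve with α up to about n/10 and then level off. He found no rule for choosing α, and left worst-case analysis to future work. By analogy with annealing, one might expect a larger α to cost time but never quality.

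We show that in the worst case this is false. With random update orders and at least two sweeps between weight changes, the ratio grows like ln α, provided that αβ is large compared with ln n and α ≤ n. Thus α = n/10 gives ratio about ln n, while α slightly above ln n gives about ln ln n. Much smaller values of α fail at gain 1 because of thermal noise. Matching lower bounds identify the best possible tuning, including the leading constant.

The main difficulty is that the network revises its decisions. A vertex may leave the cover many times, and its edges gain weight whenever they are uncovered, so the usual analysis of the greedy algorithm does not apply. We account only for the first time that a vertex outside an optimal cover is lost. For quadratic constraints this suffices. For constraints of high degree we show that the revisions can do real harm.

Section 2 discusses related work and Section 3 defines the model. Section 4 proves the bounds for vertex cover. Section 5 treats constraints of higher degree, and Section 6 concludes.

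## 2. Related Works

Raising the weights of violated constraints is the idea of the breakout method of Morris [8]. A deterministic predecessor of ASNM is due to Bertoni, Campadelli and Grossi [3], and edge weighting is used in successful vertex cover heuristics such as that of Cai, Su and Chen [4]. Zhang and Wittenburg [13] studied the termination of a distributed form of breakout. We know of no earlier approximation guarantee for ASNM.

Guarantees are known for other search heuristics. Shrivastava, Dasgupta and Reddy [11] gave Hopfield networks with fixed weights whose stable states are the minimal covers. Oliveto, He and Yao [9] showed that a basic evolutionary algorithm can have an arbitrarily bad ratio. Pourhassan, Friedrich and Neumann [10] obtained ratio 2 by searching over edge weights that respect the dual constraints, a restriction that ASNM does not impose. Ratio 2 is also attained by classical algorithms [2]. We do not improve on that number; our aim is to determine what the learning rule itself achieves.

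Our proofs use three earlier ideas. Harmonic sums govern the greedy algorithm for set cover [5, 7]. The graphs in Theorem 2 are a thinned version of the classical bad examples for the greedy algorithm [7]. The symmetry argument in Proposition 4.2 extends to soft constraints the idea behind Veldt's proof that a random greedy independent set gives a 2-approximate cover [12], which in turn builds on Ailon, Charikar and Newman [1].

## 3. The Model

An instance consists of a set $V$ of $n$ variables and a list of $m\ge1$ nonempty subsets of $V$, called constraints. A *cover* is a set meeting every constraint, and $\tau$ is the minimum size of a cover. In Section 4 the constraints are the edges of a simple graph.

The state is a set $C\subseteq V$ with characteristic vector $\mathbf x$, and we write $S=V\setminus C$. Each constraint $e$ has a weight $\gamma_e$, initially 1. The energy, which the network tends to increase, is

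$$-\alpha\sum_{v\in V}x_v+\sum_e\gamma_e\bigvee_{v\in e}x_v .$$

The *load* $\ell(v)$ is the total weight of the constraints $e\ni v$ with $e\setminus\{v\}\subseteq S$. An *update* puts $v$ in $C$ with probability

$$\frac1{1+e^{-\beta(\ell(v)-\alpha)}},$$

and in $S$ otherwise. Throughout, $\alpha,\beta\ge1$. The range considered in [6] is $1\le\beta\le\alpha$.

A *sweep* updates every variable once, and a *round* consists of $r$ sweeps, where $r$ is a fixed constant. At the end of a round the network stops and returns $C$ if $C$ is a cover. Otherwise it makes a *penalty step*, adding 1 to the weight of each violated constraint.

Update orders are always chosen independently of the noise. Reference [6] allows random or sequential updating, and we make these options precise as follows. In both modes the initial state is uniformly random.

- In the *random mode*, $r\ge2$ and each sweep uses an independent uniformly random order.
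- In the *sequential mode*, $r\ge1$ and each sweep follows a numbering of $V$ that is part of the instance.

We denote by $\rho_{\rm ran}(n,\alpha,\beta)$ and $\rho_{\rm seq}(n,\alpha,\beta)$ the largest value of $\mathbf E|C|/\tau$ over graphs with at most $n$ vertices and at least one edge, where $C$ is the output. We write $H_j=1+\frac12+\dots+\frac1j$.

To separate the noise from the combinatorics, fix $0<\delta<\alpha$ and set

$$a=\alpha-\delta,\qquad b=\alpha+\delta,\qquad B=\lceil b\rceil .$$

The *clipped network* is ASNM with one change: an update always chooses $S$ if $\ell(v)\le a$, and always chooses $C$ if $\ell(v)\ge b$. Part (ii) below is a version of the time bound in [6, Theorem 2].

**Proposition 3.1.** *For any initial state and update orders:*

(i) *The clipped network stops within $mB$ rounds. It can be coupled with ASNM so that the runs differ with probability at most $rnmB\,e^{-\beta\delta}$. On graphs, $rnmB\le 2rn^3\alpha$.*

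(ii) *ASNM stops after at most $2m(\alpha+\ln 2m)+2$ rounds in expectation.*

**Proof.** Suppose that $e$ is violated at the end of a sweep. Then the last of its variables to be updated had load at least $\gamma_e$ and chose $S$.

In the clipped network this forces $\gamma_e<b$. Each weight is therefore raised at most $B-1$ times, and there are at most $m(B-1)+1\le mB$ rounds. While the two networks agree, clipping changes an update with probability at most $e^{-\beta\delta}$, so a union bound gives the coupling. For graphs use $m\le n^2/2$ and $B\le3\alpha$.

For (ii), call $e$ heavy if $\gamma_e\ge\alpha+\ln2m$. By the first observation, a given heavy constraint is violated at the end of a round with conditional probability at most $1/(2m)$. With conditional probability at least $1/2$, a round is therefore either the last one or raises a weight that is not heavy. There are at most $m(\alpha+\ln2m)+1$ such rounds. □

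## 4. Approximation Analysis

### 4.1. *Upper bounds*

Fix a graph of maximum degree $\Delta$ and a minimum cover $O$, and let $I=V\setminus O$. All neighbors of a vertex of $I$ lie in $O$. The first proposition bounds the loss caused by learning, and holds for every run.

**Proposition 4.1.** *Run the clipped network with arbitrary orders. At the end of some sweep of the first round, choose $A\subseteq I\cap S$, and let $K$ be the number of edges between $A$ and $O\cap S$ at that moment. Then the output satisfies*

$$|C|\le\tau+|I\setminus A|+\frac{2K}a+\frac ba\,(1+H_M)\,\tau,\qquad M=\min\{\Delta,B-1\}.$$

**Proof.** Call $v\in A$ *intact* as long as it has stayed in $S$ since the chosen moment. It suffices to bound the number of vertices that cease to be intact.

Let $u\in O$. An edge from $u$ to an intact vertex has been raised at exactly those penalty steps at which $u\in S$. Hence all such edges have a common weight $\gamma_u$.

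When an intact vertex $v$ moves to $C$, charge $\gamma_u/a$ to each neighbor $u\in S$. These charges sum to $\ell(v)/a>1$.

Consider first the charges that $u$ receives before its first update after the chosen moment. They occur only if $u$ was in $S$ at that moment. At most one penalty step has intervened, so $\gamma_u\le2$. Summed over $u$, these charges are at most $2K/a$.

Now consider a later charge to $u$, and let $j\ge1$ be the number of its intact neighbors just before the charge. At its latest update $u$ chose $S$, so its load was less than $b$. It then had at least $j$ intact neighbors. The edges to them had weight at least $\max\{1,\gamma_u-1\}$, since at most one penalty step has intervened. Therefore

$$j\le M\qquad\text{and}\qquad\gamma_u<b/j+1 .$$

The number of intact neighbors of $u$ never increases, and it drops at each charge. So the later charges to $u$ total at most

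$$\frac1a\sum_{j=1}^M\Big(\frac bj+1\Big)\le\frac ba\,(H_M+1).$$

Summing over $u\in O$ completes the proof. □

Two random sweeps provide a good set $A$, however large the degrees are.

**Proposition 4.2.** *In the random mode, at the end of the second sweep of the clipped network one can choose $A\subseteq I\cap S$ so that*

$$\mathbf E|I\setminus A|\le 6B\tau/a,\qquad \mathbf EK\le2B\tau .$$

**Proof.** During the first two sweeps all weights equal 1. Let $S_1$ and $S_2$ be the values of $S$ after these sweeps.

*First sweep.* Let $u$ have degree $d$. The number of its neighbors updated after it is uniform on $\{0,\dots,d\}$. Let $Y$ count those of them that are initially in $S$. For every $i$,

$$\mathbf{Pr}\{Y=i\}=\frac1{d+1}\sum_{j=i}^d\binom ji2^{-j}\le\frac2{d+1}.$$

The load of $u$ at its update is at least $Y$, so $u\in S_1$ requires $Y\le B-1$. Thus

$$\mathbf{Pr}\{u\in S_1\}\le\frac{2B}{d+1}.\tag{1}$$

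Call $v\in I$ *crowded* if it has more than $a/2$ neighbors in $S_1$. By (1), the degrees of the vertices in $O\cap S_1$ have expected sum at most $2B\tau$. The expected number of crowded vertices is therefore at most $4B\tau/a$.

*Second sweep.* Call a vertex *settled* once it has been updated in this sweep. An unsettled vertex is *open* in the following cases:

- it lies in $I$, is not crowded, and has at most $a/2$ settled neighbors in $S$;
- it lies in $O$ and has fewer than $b$ settled neighbors in $I\cap S$.

A vertex that is not open never becomes open. A vertex of $I$ that is open when updated has load at most $a$, so it chooses $S$. Let $A$ be the set of these vertices. A vertex of $O$ can choose $S$ only if it is open.

An edge between $O$ and $I$ is *live* while both its ends are open. Let $P$ count the edges that are live when their end in $O$ is updated. Let $Q$ count those that are live when their end in $I$ is updated.

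If there are $z$ live edges and $j$ unsettled vertices, the next update increases each of $P$ and $Q$ by $z/j$ in conditional expectation. Hence $\mathbf EP=\mathbf EQ$. An edge counted by $Q$ gives its end in $O$ a new settled neighbor in $I\cap S$, at a time when it has fewer than $b$ of them. So $Q\le B\tau$, and

$$\mathbf EP=\mathbf EQ\le B\tau .\tag{2}$$

Suppose that $v\in I\setminus A$ is not crowded. Then more than $a/2$ of its neighbors settled in $S$ before its update. The edges to the first $\lfloor a/2\rfloor+1$ of them are counted by $P$. There are thus at most $2P/a$ such vertices, and the first claim follows.

Finally, both ends of an edge between $A$ and $O\cap S_2$ were open when updated. The edge was therefore live when its earlier end was updated. So $K\le P+Q$, and (2) gives the second claim. □

**Theorem 1.** *Let $\delta=\beta^{-1}\ln(2rn^4\alpha)$, assume $\delta\le\alpha/2$, and put $\kappa=(\alpha+\delta)/(\alpha-\delta)$. There is an absolute constant $c$ such that, on every graph with at most $n$ vertices and maximum degree $\Delta\ge1$, ASNM in the random mode satisfies*

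$$\mathbf E|C|\le\big(\kappa\ln\min\{\alpha,\Delta\}+c\big)\,\tau .$$

*For any $r\ge1$, any initial state and any update orders,*

$$\mathbf E|C|\le\big(\kappa\ln\min\{\alpha,\Delta\}+4\Delta/\alpha+c\big)\,\tau .$$

**Proof.** By Proposition 3.1, ASNM differs from the clipped network with probability at most $1/n$. This adds at most $1\le\tau$ to the expected size of the output. We also have $\kappa=b/a\le3$, $B/a\le5$ and $H_M\le2+\ln\min\{\alpha,\Delta\}$. The first bound now follows from Propositions 4.1 and 4.2.

For the second, apply Proposition 4.1 after the first sweep, taking for $A$ the vertices of $I$ of degree at most $a$. All of them are then in $S$. Each vertex of $I\setminus A$ has more than $a$ edges, and the graph has at most $\Delta\tau$ edges. Hence

$$|I\setminus A|+2K/a\le2\Delta\tau/a\le4\Delta\tau/\alpha .\qquad\square$$

The second sweep is needed for the first bound. Take $r=1$ with a random start and random orders, and assume $\delta\le\alpha/2$ and $\alpha^2=o(n)$. Consider the complete bipartite graph with sides of sizes $8B$ and $n-8B$. By (1), with probability $1-o(1)$ the small side lies in $C$ after one sweep, and the network stops. Again by (1), each vertex of the large side is then in $C$ with probability at least $3/4-o(1)$. The ratio is $\Omega(n/\alpha)$.

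### 4.2. *Lower bounds*

The logarithm in Theorem 1 is exact. The point that needs care is that noise can release vertices that joined the cover long before. We must show that few of them are released at the same time.

**Theorem 2.** *Let $\mu=\min\{\alpha,n\}\to\infty$. There is a bipartite graph with at most $\mu$ vertices on which, with probability $1-o(1)$, ASNM returns a cover of size at least $(1-o(1))\,\tau\ln\mu$. This holds uniformly in $\beta\ge1$, the initial state and the update orders.*

**Proof.** Fix an integer $q\ge2$, and let $\mu$ be large in terms of $q$. Put

$$\eta=\frac1{4q},\qquad d_0=160q^2,\qquad k=\lfloor\mu^{1-1/q}\rfloor,\qquad\delta=6\ln\alpha .$$

Let $\mathcal D$ be the set of integers in $[d_0,k]$ not divisible by $q$. One side $L$ of the graph has $k$ vertices. For each $d\in\mathcal D$, the other side $R$ has $\lfloor k/d\rfloor$ vertices of degree $d$ with pairwise disjoint neighborhoods. There are at most $k(1+H_k)\le\mu$ vertices in all, and

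$$\frac{|R|}\tau\ge\frac{|R|}k\ge\Big(1-\frac1q\Big)H_k-H_{d_0}-1=\Big(\Big(1-\frac1q\Big)^2-o(1)\Big)\ln\mu .$$

Since $q$ is arbitrary, it suffices to show that the output is $R$ with probability $1-o(1)$.

By Proposition 3.1 we may work with the clipped network, which makes at most $2r\alpha^4$ updates. All degrees are at most $k\le a$, so the first sweep empties $C$. Consider the auxiliary process that from then on holds $L$ in $S$ and never stops. In it, the vertices of $R$ evolve independently. The clipped network can be coupled to follow this process until it stops or a vertex of $L$ is updated with load greater than $a$. We show that the latter is unlikely.

*One vertex of $R$.* Let $v\in R$ have degree $d$. In round $t$ its edges have a common weight $g_t$, with

$$g_t\le t,\qquad g_t<b/d+1 .$$

Let $\pi_t$ be the probability that $v\in S$ after a given sweep of round $t$. It is the same for all sweeps of the round, and it is nonincreasing in $t$ because $g_t$ is nondecreasing.

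For $t_0=\lfloor a/d\rfloor+1$ we have $g_{t_0}=t_0>a/d$. The sum $\sum_{t\ge t_0}\pi_t$ is the expected further growth of the weight, so it is at most $2\delta+1$. Consequently

$$\pi_t\le\frac{2\delta+1}{t-t_0+1}\qquad(t\ge t_0).\tag{3}$$

Call $v$ *old* in round $t$ if $t>(1+\eta)\alpha/d$. Then $t-t_0>\eta\alpha^{1/q}-1$. Fix a sweep of round $t$, and let $\xi_v$ indicate that $v$ is in $S$ after this sweep or after the preceding one. For old $v$, inequality (3) gives

$$\mathbf E\xi_v\le2\pi_{t-1}\le\theta:=\alpha^{-1/(2q)} .$$

*The load of $u\in L$ during this sweep.* The neighbors of $u$ have distinct degrees in $\mathcal D$, and $\mathcal D$ has at most $(1-1/q)x$ elements in $[0,x]$. The neighbors that are not old therefore contribute at most

$$t\cdot\Big(1-\frac1q\Big)\frac{(1+\eta)\alpha}t\le(1-3\eta)\alpha .$$

The old neighbors contribute at most $2\alpha X$, where $X=\sum_v\xi_v/\deg v$ is summed over them. Take $\lambda=\frac12d_0\ln(1/\theta)$. By convexity, $e^{\lambda/d}-1\le(d_0/d)\,\theta^{-1/2}$ for $d\ge d_0$. Independence now gives

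$$\mathbf Ee^{\lambda X}\le\exp\big(\theta^{1/2}d_0H_k\big)\le e,\qquad\text{so}\qquad\mathbf{Pr}\{X>\eta/2\}\le e\,\theta^{d_0\eta/4}=e\,\alpha^{-5}.$$

Outside this event the load of $u$ is at most $(1-2\eta)\alpha\le a$.

A union bound over the updates shows that, with probability $1-O(1/\alpha)$, all of $L$ stays in $S$ until the clipped network stops. The output is then $R$. □

Small values of $\alpha$ meet two other obstacles.

**Proposition 4.3.** *For all sufficiently large $n$:*

(i) *If $0<\varepsilon<1$ is fixed and $\alpha\beta\le(1-\varepsilon)\ln n$, the ratio in either mode is at least $n^\varepsilon/3$.*

(ii) *For all $\alpha,\beta\ge1$, we have $\rho_{\rm seq}(n,\alpha,\beta)=\Omega\big(n/(\alpha+\ln n)\big)$.*

**Proof.** (i) Take the star with $n$ vertices, for which $\tau=1$. Every update chooses $C$ with conditional probability at least $p=1/(1+n^{1-\varepsilon})$. By the Chernoff bound, a round ends with $|C|<np/2$ with conditional probability at most $e^{-np/8}$. By Proposition 3.1, the expected number of rounds is $O(n\ln n)$. So the output has size at least $np/2$ with probability $1-o(1)$.

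(ii) Let $s=\lceil8\alpha+16\ln n\rceil$. We may assume $s\le n/2$, since otherwise the claim is trivial. Take the complete bipartite graph with sides of sizes $n-s$ and $s$, with the large side numbered first.

Initially, at least $s/4$ vertices of the small side are in $S$, except with probability $e^{-s/8}\le n^{-2}$. The same holds after the small side is updated while the whole large side is in $C$. In this situation each vertex of the large side next chooses $C$, except with probability $e^{-(s/4-\alpha)}\le n^{-2}$. With probability $1-O(1/n)$, the first round thus ends with the large side in $C$, and the network stops. Since $\tau\le s$, the claim follows. □

### 4.3. *Choice of the parameters*

**Corollary 1.** *Let $n\to\infty$.*

(i) *If $\alpha\to\infty$ and $\alpha\beta/\ln n\to\infty$, then*

$$\rho_{\rm ran}(n,\alpha,\beta)=(1+o(1))\ln\min\{\alpha,n\}.$$

(ii) *The best ratios in the random mode are*

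$$\inf_{\alpha\ge1}\rho_{\rm ran}(n,\alpha,1)=(1+o(1))\ln\ln n,\qquad\inf_{1\le\beta\le\alpha}\rho_{\rm ran}(n,\alpha,\beta)=\big(\tfrac12+o(1)\big)\ln\ln n .$$

(iii) *The best ratio in the sequential mode is*

$$\inf_{\alpha,\beta\ge1}\rho_{\rm seq}(n,\alpha,\beta)=(1+o(1))\ln n .$$

(iv) *If $\alpha$ is fixed and $\beta\ge10\ln n$, then $\rho_{\rm ran}(n,\alpha,\beta)=O(1)$.*

**Proof.** In (i) we have $\delta/\alpha\to0$ in Theorem 1, so $\kappa\to1$. Theorem 2 gives the matching lower bound.

For the upper bounds in (ii), apply (i) with $\alpha=\ln n\,\ln\ln n$ and $\beta=1$, and with $\alpha=\beta=\sqrt{\ln n}\,\ln\ln n$. For the lower bounds, Proposition 4.3(i) disposes of the case $\alpha\beta\le\frac12\ln n$. Otherwise $\alpha>\frac12\ln n$ when $\beta=1$, and $\alpha>(\frac12\ln n)^{1/2}$ when $\beta\le\alpha$. Now apply Theorem 2.

For the upper bound in (iii), take $\alpha=n$ in Theorem 1. The lower bound follows from Theorem 2 if $\alpha\ge n/\ln^2n$, and from Proposition 4.3(ii) otherwise.

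In (iv) we have $\delta\le1/2\le\alpha/2$ for large $n$, so Theorem 1 applies. □

Part (iv) shows that the restriction $\beta\le\alpha$ in [6] is what prevents a constant ratio in the random mode.

## 5. Constraints of Higher Degree

Proposition 4.1 uses the fact that an edge with one intact end is controlled by its other end alone. With larger constraints, other variables can hide a constraint from the optimal cover and expose it later. We use this to force the network to make its mistakes one after another.

In this section constraints may be repeated, and each copy has its own weight. The *noiseless network with threshold $k$* puts an updated variable in $C$ exactly when its load exceeds $k$.

**Proposition 5.1.** *Let $k$ be a sufficiently large integer and $N=\lfloor k^{1/13}\rfloor$. There is an instance with $2N+5$ variables, fewer than $k$ constraints and $\tau\le4$ on which the noiseless network with threshold $k$ returns a cover of size $N+1$. This holds for any initial state, any orders and any positive numbers of sweeps in the rounds.*

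**Proof.** The variables are $h_1,\dots,h_{N+1}$, $v_1,\dots,v_N$ and $o_1,\dots,o_4$. Define the following *types*, omitting the nonexistent $v_{N+1}$.

| Type $y$ | Range | Multiplicity $\nu(y)$ |
|---|---|---|
| $\mathsf g=\{h_1,\dots,h_{N+1}\}$ | | $N^8$ |
| $\mathsf c_1=\{h_1,v_1\}$ | | $N^8$ |
| $\mathsf c_j=\{h_j,v_j\}$ | $2\le j\le N+1$ | $\lfloor N^4/(2j(j-1))\rfloor$ |
| $\mathsf e_j=\{v_j,h_1,\dots,h_{j-1}\}$ | $1\le j\le N$ | $N^4$ |
| $\mathsf f_j=\{v_j\}$ | $1\le j\le N$ | $1$ |

For each type $y$ and each $i\le4$, the instance contains $\nu(y)$ copies of $y\cup\{o_i\}$. Thus $\{o_1,\dots,o_4\}$ is a cover. There are $O(N^8)$ constraints, which is less than $k$, so the first sweep empties $C$.

Measure loads in units of $k$. A penalty step then changes any load by $O(N^{-5})$. While no $o_i$ is in $C$, the constraints of type $y$ have a common weight $\gamma$, and their total weight in these units is

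$$w(y)=\frac{\nu(y)}{N^4}\cdot\frac\gamma T,\qquad\text{where }T=\frac k{4N^4}.$$

We show by induction that the run passes through stages $j=1,\dots,N+1$, with the following properties at the start of stage $j$.

(a) $C=\{v_1,\dots,v_{j-1}\}$, and $w(\mathsf e_i)+w(\mathsf f_i)>1$ for $i<j$.

(b) For $i\ge j$, the types $\mathsf c_i$ and $\mathsf f_i$ have been raised at every penalty step, and $\mathsf e_i$ has been raised exactly when $\mathsf g$ has.

(c) The round number is $1+(j-1)T(1+O(N^{-3}))$. If $j\ge2$, then $w(\mathsf g)=1-\frac1{2(j-1)}+O(N^{-3})$.

Stage 1 starts after the first sweep. By (a), the variables $v_1,\dots,v_{j-1}$ stay in $C$ as long as no $o_i$ and no $h_i$ with $i<j$ enters. We deal with the $o_i$ at the end.

*The variable $h_j$ enters.* As long as $w(\mathsf g)\le1$, the type $\mathsf g$ has been raised at most $T/N^4$ times, and $\sum_{i\ge j}w(\mathsf e_i)\le N^{-3}$. Up to $O(N^{-3})$, the load of $h_i$ is then $w(\mathsf g)+w(\mathsf c_i)$ for $i\ge j$, and $w(\mathsf g)$ for $i<j$. By (b) and (c),

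$$w(\mathsf c_i)=\frac{j-1}{2i(i-1)}+O(N^{-3})\qquad(i\ge\max\{j,2\}).$$

For $j=1$ we also have $w(\mathsf c_1)=w(\mathsf g)$.

The load of $h_j$ starts below 1 and grows in steps of size $O(N^{-5})$. When it first exceeds 1, it leads the load of every other $h_i$ by at least $\frac1{j(j+1)}-O(N^{-3})$, so those loads are still below 1. The loads of $v_j,\dots,v_N$ are at most $\frac12+o(1)$. Therefore $h_j$ alone enters $C$, and it does so before the next penalty step. At that moment

$$w(\mathsf g)=1-\frac1{2j}+O(N^{-3}),\qquad w(\mathsf c_j)=\frac1{2j}+O(N^{-3}).\tag{4}$$

In particular $w(\mathsf g)<1$ throughout. If $j=N+1$, the state is now a stable cover of size $N+1$, and the network stops.

*The variable $v_j$ enters.* Let $j\le N$. While $v_j\notin C$, the load of $h_j$ does not change, so $h_j$ stays in $C$. The load of $v_j$ is $w(\mathsf e_j)+w(\mathsf f_j)$, and that of each $h_i$ with $i<j$ is $w(\mathsf e_j)$.

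The term $w(\mathsf e_j)$ starts at $O(N^{-4})$ and gains $1/T$ per round, while $w(\mathsf f_j)=O(N^{-3})$. The load of $v_j$ thus first exceeds 1 after $T(1+O(N^{-3}))$ rounds, and it does so by $O(N^{-5})$. By then $w(\mathsf f_j)\ge N^{-4}/2$, so $w(\mathsf e_j)<1$ and no earlier $h_i$ enters.

In each round $t$ of this stage,

$$\sum_{i>j}w(\mathsf c_i)\le\frac tT\sum_{i>j}\frac1{2i(i-1)}\le\frac12+o(1).\tag{5}$$

So no $h_i$ or $v_i$ with $i>j$ enters either. Hence $v_j$ alone enters $C$.

*The variable $h_j$ leaves.* Now $v_j$ covers $\mathsf c_j$. By (4), the load of $h_j$ falls to $1-\frac1{2j}+O(N^{-3})<1$, and $h_j$ leaves at its next update. This starts stage $j+1$ and establishes (a)–(c).

The implied constants do not accumulate. The duration of a stage was estimated using only $w(\mathsf g)\le1$ and $t\le2NT$, and (4) was derived afresh from these durations.

It remains to check the $o_i$. By (4) and (5), the violated types in stage $j$ have total weight at most

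$$w(\mathsf g)+w(\mathsf e_j)+w(\mathsf c_j)+\sum_{i>j}w(\mathsf c_i)+o(1)\le3+o(1),$$

with the term $w(\mathsf e_j)$ absent in the last stage. The load of each $o_i$ is a quarter of this total, so no $o_i$ ever enters. □

Repeating the constraints removes the effect of the noise.

**Theorem 3.** *For every sufficiently large $\alpha$ there is an instance, with repeated constraints, that has $n=\Theta(\alpha^{1/39})$ variables, at most $\alpha$ constraints and $\tau\le4$, and on which ASNM returns a cover of size $(n-3)/2$ with probability $1-o(1)$. This holds for every $\beta\ge1$, every initial state and all update orders.*

**Proof.** Let $\delta=6\ln\alpha$ and $k=\lfloor\alpha^{1/3}\rfloor$. The interval $[b/(k+1),\,a/k]$ has length $(a-2\delta k)/(k(k+1))$, which tends to infinity. Choose an integer $D$ in it, and repeat every constraint of Proposition 5.1 exactly $D$ times. There are fewer than $kD\le\alpha$ constraints.

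All loads are now multiples of $D$. Each is either at most $kD\le a$ or at least $(k+1)D\ge b$. The clipped network therefore behaves exactly as the noiseless network with threshold $k$ does on the original instance. By Proposition 3.1, ASNM differs from it with probability $O(\alpha^{-3})$. □

The failure is caused by adaptiveness itself. On the instance of Proposition 5.1, run the noiseless network to a stable state in each round, but let every penalty step raise *all* weights. In round $t$ put $\Phi=k|C|+tU$, where $U$ is the number of violated constraints.

After the first sweep $\Phi<k$, and updates never increase $\Phi$. In a stable state each $o_i\notin C$ has load at most $k$, so $U\le4k/t$. A penalty step adds $U$ to $\Phi$, and no such step occurs for $t>k$. The output thus has size at most $1+4H_k=O(\log N)$. With adaptive weights, the same network returns $N+1$ variables.

## 6. Conclusions

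For vertex cover, the worst-case quality of ASNM in the random mode is not monotone in its learning rate. At gain 1 the ratio is polynomial for $\alpha\le(1-\varepsilon)\ln n$, falls to about $\ln\ln n$ for $\alpha$ slightly above $\ln n$, and rises to about $\ln n$ for $\alpha$ of order $n$. A fixed worst-case update order loses this advantage. For constraints of unbounded degree, individual weights can be exponentially worse than one common weight.

Two questions remain open. Our upper bounds require $\alpha\beta$ to exceed a constant multiple of $\ln n$, and we do not know whether $\ln\Delta$ can replace $\ln n$ in this condition. Theorem 3 uses constraints of unbounded size, and we do not know whether a polylogarithmic guarantee holds for constraints on three variables.
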